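# The optimal time complexity of layer-wise training with stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are trained on many devices whose speeds differ and change over time. The optimal training time is known when a gradient is an indivisible unit of work, but methods such as LayUp operate one layer at a time. We determine the optimal time, up to polylogarithmic factors, among all algorithms that call individual layers. The result covers smooth non-convex objectives, noisy gradients and arbitrary worker speeds. The latency of a step is set by an effective depth $D/m$, where $D$ is the depth and $m$ is the number of consecutive layers over which the Jacobian stays close to the identity. Hölder regularity in depth of any positive order suffices, even when the Lipschitz constants of the residual branches sum to almost $D$. The method is a multilevel iteration on inconsistent activations. The matching lower bound holds for randomized algorithms with free communication and access to all derivatives of each layer.

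## 1 Introduction

Adding devices to data-parallel training reduces gradient noise but does not shorten a forward or backward pass. Once the batch is large enough, every step waits for $D$ layers in sequence, and a device that cannot finish a pass in time contributes little.

LayUp (Fokam et al., 2024) responds by working at the granularity of layers. It applies and gossips each layer's update as soon as it is computed, and it tolerates inconsistent passes. Its authors argue that this protects against stragglers and that the advantage over block updates grows with depth. Their analysis recovers the rate of synchronous SGD, which leaves the underlying question open: *how much time can layer granularity save?*

The known optimality theory does not answer this, because its oracle returns whole gradients. We let a worker evaluate or differentiate any layer at any input. This covers layer-wise updates, pipelines, synthetic gradients and speculative passes.

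Let $K=L\Delta/\varepsilon^2$ and $B=\lceil1+\sigma^2/\varepsilon^2\rceil$ be the usual number of steps and batch size. For $M$ identical workers, the optimal times are

$$
\underbrace{\Theta\Big(KD+\frac{KDB}{M}\Big)}_{\text{whole gradients}}
\qquad\text{and}\qquad
\underbrace{\widetilde\Theta\Big(K\frac Dm+\frac{KDB}{M}\Big)}_{\text{individual layers}} .
$$

Linear speedup therefore lasts until $M\approx mB$, instead of $M\approx B$.

The paper makes four contributions.

1. We compute a gradient in $\widetilde O(D/m)$ rounds and $\widetilde O(D)$ layer calls under Hölder regularity of any order $\alpha>0$ (Lemma 4.1, Appendix B.2).
2. We prove upper and lower bounds on training time that match, up to polylogarithmic factors in the number of rounds, for every pattern of slowdowns, pauses and failures (Theorems 4.2 and 4.3).
3. We show that fixed-width random residual networks with $1/\sqrt D$ scaling have effective depth $D^{o(1)}$ (Proposition A.1).
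4. We show that a polylogarithmic overhead in the forward pass is necessary for $\alpha<1/2$. Our exponent is optimal within a factor $2+o(1)$ as $\alpha\to0$ (Proposition A.2).

## 2 Related Work

The closest result is that of Tyurin and Richtárik (2023), who found the optimal time with whole gradients and constant speeds. Maranjyan et al. (2025) attained it with asynchronous SGD. Tyurin (2025) treated changing speeds, and our recursive clock follows his. These bounds treat the time of one gradient as fixed. We determine how far it can be reduced.

Decoupled training removes dependencies between layers by predicting or delaying gradients (Jaderberg et al., 2017; Huo et al., 2018). Ilin and Richtárik (2026) analyze pipelines, and Sushma et al. (2026) pursue training in time logarithmic in depth. These works study particular methods.

Our algorithm belongs to the family of parareal and multigrid-in-time methods (Lions et al., 2001; Falgout et al., 2014), applied to networks by Günther et al. (2020) and Jiang et al. (2026). Picard and Newton iterations across depth or time are used by Shih et al. (2023), Danieli et al. (2023) and Fagnou et al. (2025), and unified by Gonzalez et al. (2026). The usual guarantee for Picard iteration scales with the sum of the Lipschitz constants of the residual branches. That sum can be of order $\sqrt D$ in the rough regime studied by Cohen et al. (2021) and Bayer et al. (2023). The W-cycle we use is classical. Our coarsening schedule and its analysis remove the dependence on this sum.

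The lower bound uses the chain functions and hidden directions of Carmon et al. (2020), and the Bernoulli noise of Arjevani et al. (2023). We add sample-dependent relays hidden among the layers, which force latency and work at the same time. Proposition A.2 uses the commutator identity of Ben-Or and Cleve (1992).

## 3 Methods

**Optimization problem.** A network has parameters $x=(x^1,\dots,x^D)$ and differentiable layers acting on a common Euclidean space. On a sample $\xi$ with input $h_0$, set

$$
h_l=F_l(h_{l-1},x^l;\xi),\qquad f(x)=\mathbb E_\xi\,\mathcal L(h_D;\xi).
$$

An algorithm *succeeds* if its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$. Write $g(x;\xi)$ for the exact gradient on $\xi$. A *window* is a composition $F_{a:b}=F_b\circ\dots\circ F_{a+1}$, viewed as a function of $h$.

**Assumption 1 (objective).** The gradient $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $g$ is unbiased with variance at most $\sigma^2$.

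By rescaling $x$ and $f$, we take $L=\varepsilon=1$ from now on. Thus $K=\Delta$, which we assume exceeds a large absolute constant.

**Assumption 2 (regularity in depth).** For some $\alpha\in(0,1]$ and integer $1\le m<D$, and all $x,\xi$,

$$
\operatorname{Lip}(F_{a:b}-\mathrm{id})\le\Big(\frac{b-a}{m}\Big)^{\alpha}\qquad\text{whenever }0<b-a<m .
$$

We call $\Lambda=D/m$ the *effective depth*. For $m=1$ the assumption is empty. In general it lets the constants $\operatorname{Lip}(F_l-\mathrm{id})$ sum to $Dm^{-\alpha}$, which can be far larger than $\Lambda$.

**Assumption 3 (conditioning).** There is $\kappa\ge2$ such that, for all $x,\xi$:

- every window is $\kappa$-Lipschitz, and $\|\partial_xF_l\|\le\kappa$;
- $\partial_hF_l$, $\partial_xF_l$ and $\nabla\mathcal L$ are $\kappa$-Lipschitz in $h$;
- on the true forward pass, $\|h_l\|$ and $\|\nabla\mathcal L(h_D)\|$ are at most $\kappa(1+\|x\|)$.

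Only $\log\kappa$ enters our upper bound. The algorithm knows the constants in these assumptions.

**Layer calls.** Independent samples $\xi_1,\xi_2,\dots$ are addressed by index. Their inputs $h_0$ are free, and everything else is learned through calls. A call names a sample, a layer, a point $(h,x^l)$ and a vector $p$. It returns $F_l$, $\partial_hF_l^\top p$ and $\partial_xF_l^\top p$. A call to the loss returns $\mathcal L$ and $\nabla\mathcal L$. Communication and other computation are free.

### 3.1 Scheduling strategy

Each of $M$ workers runs one call at a time and may abort it. A call started by worker $i$ at time $t$ ends at time $e_i(t)$, possibly infinite. The deterministic functions $e_i$ are nondecreasing and satisfy $e_i(t)\ge t+\tau_0$ for some $\tau_0>0$. They are otherwise arbitrary.

Define a clock by $T_N(0)=0$ and

$$
T_N(r+1)=\text{the earliest time by which the workers, starting at }T_N(r),\text{ can complete }N\text{ calls}.
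$$

A *round* is a set of calls that do not depend on one another. With known speeds, a round of $N$ calls takes one tick of this clock. With unknown speeds, every worker repeatedly performs a uniformly random call of the current round, aborting when the round is complete.

### 3.2 Layer-wise updates

To evaluate a composition of maps $G_l$, we keep guesses $u_l$ of the activations and update all layers of a block at once. Set $n_0=1$ and

$$
y_j=\frac{(m/n_j)^\alpha}{32},\qquad s_j=\big\lfloor y_j^{1/(2-\alpha)}\big\rfloor,\qquad n_{j+1}=s_jn_j .
$$

Stop at the first index $j_*$ with $y_{j_*}\le4$.

> **Algorithm 1.**
>
> **$\mathrm{Cycle}_j$ on guesses $u_a,\dots,u_b$, where $b-a\le n_j$.** The value $u_a$ stays fixed.
>
> 1. If $j=0$, set $u_b=G_b(u_a)$ and return.
> 2. Choose $a=a_0<\dots<a_s=b$ with $s\le s_{j-1}$ and $a_i-a_{i-1}\le n_{j-1}$.
> 3. For all $i$ in parallel, apply $\mathrm{Cycle}_{j-1}$ twice to a copy of $u_{a_{i-1}},\dots,u_{a_i}$. Call the result $v^i$.
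> 4. For all $i$ and $a_{i-1}<l\le a_i$, simultaneously set
> $$u_l\leftarrow u_a+\sum_{i'<i}\big(v^{i'}_{a_{i'}}-u_{a_{i'-1}}\big)+\big(v^i_l-u_{a_{i-1}}\big).$$
>
> **Pass.** Process consecutive blocks of $n_{j_*}$ layers, the last possibly shorter. Initialize each block to its computed input and repeat $\mathrm{Cycle}_{j_*}$.
>
> **Training loop.** Run $\lceil100K\rceil$ steps of SGD from $0$, with step size $1$ and batch size $100B$. Compute each gradient to accuracy $1/10$ by one forward and one backward Pass. Return a uniformly random iterate.

For $\alpha=1$ there is at most one level above the base, and the method is Picard iteration on blocks. The only operations joining layers are prefix sums. Charging each vector addition as a call would multiply the number of ticks by $O(\log(2mB))$.

## 4 Theoretical analysis of convergence

Complete proofs are in Appendix B.

### 4.1 Convergence results

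We first bound the cost of a pass. Define

$$
\beta=\Big(\log_2\frac{2-\alpha}{2-2\alpha}\Big)^{-1}\quad(\alpha<1),\qquad \beta=0\quad(\alpha=1).
$$

For example, $\beta<1.71$ at $\alpha=1/2$.

**Lemma 4.1.** *Suppose that $\operatorname{Lip}(G_{a:b}-\mathrm{id})\le2((b-a)/m)^\alpha$ for $b-a<m$, that all windows are $\kappa$-Lipschitz, and that the true activations have norm at most $A$. For $0<\zeta\le A$, Pass computes every activation within $\zeta$ in*

$$
O_\alpha\big(\Lambda(\log2m)^\beta\log(D\kappa A/\zeta)\big)
$$

*rounds of at most $m$ calls.*

Applying the lemma in both directions gives the training time. Put $\Gamma=(\log2m)^\beta\log(\kappa DK)$.

**Theorem 4.2.** *Under Assumptions 1–3, Algorithm 1 succeeds with probability at least $2/3$ by time*

$$
T_{mB}\big(\lceil C_\alpha K\Lambda\Gamma\rceil\big).
$$

*For $m=1$, the factor $\Gamma$ can be omitted. If the speeds are unknown, the number of ticks grows by a factor $O(\log(DKB\Gamma))$.*

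### 4.2 Optimality

The lower bound uses the same clock. For comparison, a *whole-gradient method* observes only vectors $g(x;\xi_s)$, each computed by one worker in $2D+1$ consecutive calls. Let $\widehat T_N$ be the clock that counts these complete computations.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Fix $D,m,\alpha,K,\sigma$, any worker speeds, and $\kappa\ge(DKB)^C$. Consider a randomized algorithm that stops by a time*

$$
T<T_{mB}\big(\lfloor cK\Lambda/\log2m\rfloor\big).
$$

*Then it succeeds with probability at most $1/3$ on some finite-dimensional problem satisfying Assumptions 1–3. This holds even if a call returns derivatives of all orders. For whole-gradient methods, the conclusion also holds whenever $T<\widehat T_B(\lfloor cK\rfloor)$.*

For polynomial $\kappa$, the optimal time is therefore

$$
T_{mB}\big(\widetilde\Theta(KD/m)\big).
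$$

For $m=1$ it is $T_B(\Theta(KD))$, with no logarithmic gap.

### 4.3 Robustness to delays

**Corollary 4.4.** *Let $e_i(t)=t+\tau_i$, where $\tau_1\le\dots\le\tau_M$, and take $\kappa$ as in Theorem 4.3. The optimal times for layer-wise and whole-gradient methods are, respectively,*

$$
\widetilde\Theta\Big(K\min_{r\le M}\frac{r\Lambda+DB}{\sum_{i\le r}1/\tau_i}\Big)
\qquad\text{and}\qquad
\Theta\Big(K\min_{r\le M}\frac{rD+DB}{\sum_{i\le r}1/\tau_i}\Big).
$$

The second expression is the bound of Tyurin and Richtárik. Layer granularity improves it by a factor of up to $m$, because a worker needs to finish only about $\Lambda$ calls per step to be useful.

At constant speeds and $m=1$, layer granularity gains only a constant factor. Changing speeds are different. Suppose the workers take turns, each being available for one call of unit length. Then $T_N(r)=rN$, so handing a pass from worker to worker takes total time $O(KDB)$. A whole gradient takes at least $2DM$, so whole-gradient methods need $\Omega(KDM)$. The gain is $\Omega(M/B)$ with no regularity in depth.

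## 5 Discussion

Layer granularity can save a factor that grows polynomially with depth. The saving comes from sharing one pass among workers. Publishing updates early is not enough in the worst case: our hard problem has all its parameters in the first layer, so LayUp acts on it as a whole-gradient method. This is compatible with LayUp's measured benefit from hiding communication, which is free in our model.

The results have limits. The lower bound needs high dimension, and its layers and sample losses may be polynomially more curved than $f$. Narrower classes may admit faster methods. Assumption 2 is global, the constants are not tuned, and we report no experiments. The exact logarithmic factors and the optimal time under limited bandwidth remain open.

## Appendix A. Additional results

The first result verifies Assumption 2 for a network with a rough random part and a bounded trainable part.

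**Proposition A.1.** *Fix a width $d$, a constant $H$ and $\eta\in(0,1)$. Let*

$$
F_l(h)=h+D^{-1/2}r_l\,\varphi_l(h)+D^{-1}\psi_l(h,x^l;\xi),
$$

*where the $r_l$ are independent uniform signs. Suppose the $\varphi_l$ are deterministic, are supported in the ball of radius $H$, and have $C^3$ norm at most $H$. Suppose also that $\|\psi_l\|,\|\partial_h\psi_l\|\le H$. With probability tending to one as $D\to\infty$, Assumption 2 holds with $\alpha=1/2$ and $m=\lfloor D^{1-\eta}\rfloor$, and every window is $\exp(O(D^\eta))$-Lipschitz.*

If the other quantities in Assumption 3 are polynomial in $D$, a gradient therefore takes $D^{o(1)}$ rounds.

The second result shows that Lemma 4.1 needs a power of $\log m$, even at constant accuracy.

**Proposition A.2.** *Let $\alpha<1/2$ and $\beta_*=(\log_2\frac{1-\alpha}{1-2\alpha})^{-1}$. For every large $m$ and every $Q$, there is a distribution on linear networks of depth $m+1$, with a unit input and $2$-Lipschitz windows, that satisfy Assumption 2 and have the following property. Computing the output within a constant $c_\alpha>0$ with probability $1/2$, using at most $Q$ calls as defined in Section 3, takes $\Omega_\alpha((\log m)^{\beta_*})$ rounds.*

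As $\alpha\to0$, we have $\beta_*\sim(\ln2)/\alpha$ and $\beta\sim2\beta_*$.

## Appendix B. Complete Proofs

### B.1 Proof of Lemma 4.1

If $y_0\le4$, then $m\le128^{1/\alpha}$ and sequential evaluation suffices. Assume $y_0>4$. Put

$$
\delta_j=2(n_j/m)^\alpha=\frac1{16y_j},\qquad \lambda=\frac{2-2\alpha}{2-\alpha}.
$$

**Number of levels.** For $j<j_*$ we have $s_j\ge2$ and $y_{j+1}=y_js_j^{-\alpha}\ge y_j^\lambda\ge1$. Thus $\delta_j\le1/16$ and $n_j<m$ for all $j\le j_*$. The stopping rule gives $n_{j_*}\ge128^{-1/\alpha}m$.

Since $s_j\ge\frac12y_j^{1/(2-\alpha)}$,

$$
\log_2y_{j+1}\le\lambda\log_2y_j+\alpha,\qquad\text{so}\qquad \log_2y_j\le\lambda^j\log_2y_0+2 .
$$

Each level also reduces $\log_2y_j$ by at least $\alpha$. Once $\lambda^j\log_2y_0\le1$, only $O_\alpha(1)$ levels remain. Hence $2^{j_*}=O_\alpha((\log2m)^\beta)$.

**Contraction.** Define the error of a guess on $(a,b]$ as $E=\max_l\|u_l-h_l\|$, where $h_l=G_{a:l}(u_a)$. We claim that $\mathrm{Cycle}_j$ multiplies it by at most $\sqrt{\delta_j}$. For $j=0$ the new error is zero.

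Consider $\mathrm{Cycle}_{j+1}$ and its $i$-th subwindow, with left end $k=a_{i-1}$. Since $G_{k:l}$ is $2$-Lipschitz,

$$
\|u_l-G_{k:l}(u_k)\|\le E+\|G_{k:l}(h_k)-G_{k:l}(u_k)\|\le3E .
$$

Two inner cycles give $\|v^i_l-G_{k:l}(u_k)\|\le3\delta_jE$. Moreover,

$$
(v_l^i-u_k)-(h_l-h_k)=\big[v^i_l-G_{k:l}(u_k)\big]+\big[(G_{k:l}-\mathrm{id})(u_k)-(G_{k:l}-\mathrm{id})(h_k)\big].
$$

Each computed increment is therefore wrong by at most $4\delta_jE$. Step 4 adds at most $s_j$ increments. Because $16s_j^{2-\alpha}\delta_j\le1$, the new error is at most

$$
4s_j\delta_jE\le\sqrt{s_j^\alpha\delta_j}\,E=\sqrt{\delta_{j+1}}\,E .
$$

This proves the claim. In particular, $\mathrm{Cycle}_{j_*}$ contracts by $1/4$. It takes $2^{j_*}$ rounds of at most $m$ calls.

**Joining blocks.** If each completed block has error at most $\zeta/(D\kappa)$, telescoping through the $\kappa$-Lipschitz windows puts all computed activations within $\zeta$ of the true ones. The constant guess on the next block then has error at most $\kappa\zeta+2A+\zeta\le4\kappa A$. Thus $\lceil\log_4(4D\kappa^2A/\zeta)\rceil$ cycles per block suffice. There are $O_\alpha(\Lambda)$ blocks. ∎

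### B.2 Proof of Theorem 4.2

**One gradient.** Set $A=\kappa(1+\|x\|)$ and $\zeta=(60D^2\kappa^4A)^{-1}$. Use Lemma 4.1 to obtain $\|u_l-h_l\|\le\zeta$.

Let $W_l=\partial_hF_l(h_{l-1})$ and $\widehat W_l=\partial_hF_l(u_{l-1})$, so that $\|\widehat W_l-W_l\|\le\kappa\zeta$. The product $W_{a:b}$ is a Jacobian of $F_{a:b}$, and

$$
\widehat W_{a:b}-W_{a:b}=\sum_{l=a+1}^bW_{l:b}(\widehat W_l-W_l)\widehat W_{a:l-1}.
$$

Induction on $b$ gives

$$
\|\widehat W_{a:b}\|\le2\kappa,\qquad \|\widehat W_{a:b}-W_{a:b}\|\le2D\kappa^3\zeta\le1/D\le m^{-\alpha}.
$$

Hence the linear maps $\widehat W_D^\top,\dots,\widehat W_1^\top$ satisfy the window hypotheses of Lemma 4.1, with $2\kappa$ in place of $\kappa$. Evaluating one of them is one call.

The true backward vectors $p_l=W_{l:D}^\top\nabla\mathcal L(h_D)$ have norm at most $\kappa A$. For $\hat p_l=\widehat W_{l:D}^\top\nabla\mathcal L(u_D)$,

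$$
\|\hat p_l-p_l\|\le2\kappa^2\zeta+2D\kappa^3A\zeta\le4D\kappa^3A\zeta .
$$

In particular $\|\hat p_l\|\le2\kappa A$. A second Pass gives $\tilde p_l$ within $\zeta$ of $\hat p_l$. Another $\lceil\Lambda\rceil$ rounds give the vectors $\partial_xF_l(u_{l-1})^\top\tilde p_l$. Each differs from the corresponding block of $g$ by at most

$$
\kappa\cdot5D\kappa^3A\zeta+\kappa\zeta\cdot\kappa A\le6D\kappa^4A\zeta .
$$

The total error is at most $1/10$.

**Descent.** Let $K'=\lceil100K\rceil$, and let $\hat g_t$ be the computed batch average. Then

$$
\mathbb E\|\hat g_t-\nabla f(x_t)\|^2\le\frac{2\sigma^2}{100B}+\frac2{100}\le0.04 .
$$

By smoothness,

$$
f(x_{t+1})\le f(x_t)-\tfrac12\|\nabla f(x_t)\|^2+\tfrac12\|\hat g_t-\nabla f(x_t)\|^2 .
$$

Summing gives $\frac1{K'}\sum_{t<K'}\mathbb E\|\nabla f(x_t)\|^2\le0.06$. A random iterate thus fails with probability at most $0.06$.

The same bounds give $\mathbb E\sum_t\|\hat g_t\|\le K'/2$. With probability at least $0.9$, all iterates therefore have norm at most $5K'$. On this event, training uses $R=O_\alpha(K\Lambda\Gamma)$ rounds of at most $N=mB$ calls, each taking one tick. For $m=1$, exact backpropagation needs only $O(KD)$ such rounds.

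**Unknown speeds.** Suppose a round starts by $T_N(r)$. By monotonicity of the $e_i$, workers running without interruption complete at least $kN$ calls by $T_N(r+k)$. Their random choices miss a given call with probability at most $e^{-k}$. For $k=\lceil\ln(100NR)\rceil$, the probability that any round overruns is at most $0.01$. ∎

### B.3 The hard problem

Constants in this subsection are absolute. In particular, they do not depend on the block dimension $d$.

**Objective.** Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S(t)+S(1-t)=1$. Define

$$
\Psi(t)=S(4t-1),\qquad \Phi(t)=4+2\arctan t,\qquad R_0=1+\sup\Phi'+\sup\Psi'\sup\Phi .
$$

Then $0<\Phi<8$, and $\Phi'\ge1$ on $[-1,1]$. On $\mathbb R^d$, let

$$
P(y)=\frac{y}{\|y\|}\int_0^{\|y\|}\big(1-S(t/R_0-1)\big)\,dt .
$$

This smooth map is the identity on the ball of radius $R_0$. It is $1$-Lipschitz, has norm at most $2R_0$, and has bounded second derivative.

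Choose unit vectors $v_{0,1},\dots,v_{0,n}\in\mathbb R^d$. For $w\in(\mathbb R^d)^n$, put $z_0=1$, $z_k=\langle v_{0,k},P(w_k)\rangle$, and

$$
f_0(w)=\tfrac12\|w\|^2-\sum_{k=1}^n\Psi(z_{k-1})\Phi(z_k).
$$

The Hessian is block tridiagonal with bounded blocks, so $f_0$ is $C_0$-smooth for some $C_0\ge1$. Also $f_0(0)-\inf f_0\le8n$. We claim that

$$
z_n<\tfrac12\quad\Longrightarrow\quad\|\nabla f_0(w)\|\ge\tfrac12 .\tag{1}
$$

Take the first $k$ with $z_k<1/2$. Then $\Psi(z_{k-1})=1$, so

$$
\nabla_kf_0=w_k-a\,\partial P(w_k)^\top v_{0,k}\qquad\text{with}\quad\Phi'(z_k)\le a\le R_0-1 .
$$

If $\|w_k\|\ge R_0$, this vector has norm at least $1$. Otherwise its component along $v_{0,k}$ is at most $z_k-\Phi'(z_k)\le-1/2$. This proves (1).

**Noise.** A sample contains independent Bernoulli$(q)$ bits $b_1,\dots,b_n$. Set

$$
\nu_k=1+\Big(\frac{b_k}q-1\Big)\prod_{i=k}^n\big(1-\Psi(z_i)\big),\qquad
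f_0(w;\xi)=\tfrac12\|w\|^2-\sum_{k=1}^n\Psi(z_{k-1})\Phi(z_k)\nu_k .
$$

The mean of $f_0(w;\xi)$ is $f_0(w)$. Let $\pi_k=\Psi(z_{k-1})\prod_{i\ge k}(1-\Psi(z_i))$. Since $z$ is $1$-Lipschitz in $w$, the gradient has variance at most

$$
(q^{-1}-1)\sum_k\big\|\nabla_z\big(\Phi(z_k)\pi_k\big)\big\|^2 .
$$

To bound the sum, toss independent coins $0,\dots,n$ with head probabilities $\Psi(z_i)$. Then $\pi_k$ is the probability that the last head is $k-1$, so $\sum_k\pi_k\le1$. As $\Psi\ge0$ has bounded second derivative, $(\Psi')^2\le C\Psi$. Hence $(\partial_{k-1}\pi_k)^2\le C\pi_k$. For $i\ge k$, the quantity $(\partial_i\pi_k)^2$ is at most $C$ times the probability that the last two heads are $k-1$ and $i$. Thus $\sum_k\|\nabla_z\pi_k\|^2\le2C$, and the variance is at most $C_1(q^{-1}-1)$.

Now take

$$
f(x)=16C_0f_0\Big(\frac x{4C_0}\Big),\qquad n=\Big\lfloor\frac K{128C_0}\Big\rfloor,\qquad \frac1q=1+\frac{\sigma^2}{16C_1}.
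$$

With the sample losses scaled likewise, Assumption 1 holds and $qB=O(1)$. By (1), success requires $z_n\ge1/2$.

**Network.** Let $r_0=\lceil4m\ln2m\rceil$. Let $J\ge1$ be the largest integer with $1+Jm+(J-1)r_0\le D$. Maximality gives

$$
J\ge\frac{D}{1+2m+r_0}\ge\frac{\Lambda}{10\ln2m}.\tag{2}
$$

Put $\omega=1/(16J)$ and $\theta(t)=\int_{-\infty}^tS\big(\frac{t'-\omega}{2\omega}\big)\,dt'$. This function is nondecreasing and $1$-Lipschitz. It vanishes for $t\le\omega$ and equals $t-2\omega$ for $t\ge3\omega$.

The state has blocks $h[j,k]\in\mathbb R^d$, for $0\le j\le J$ and $1\le k\le n$, all initially zero. For $j\ge1$, a sample also contains uniform unit vectors $v_{j,k}$ and uniform positions $c_{j,k}\in\{1,\dots,m\}$. All its components are independent.

Layer 1 adds $x_k/(4C_0)$ to $h[0,k]$ for every $k$. It is followed by relays $j=1,\dots,J$, each built as follows.

- First come $m$ *carrier* layers. For each $k$, the carrier in position $c_{j,k}$ performs
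$$h[j,k]\leftarrow h[j,k]+\frac1{2m}\,\theta\big(\langle v_{j-1,k},P(h[j-1,k])\rangle\big)\,v_{j,k}.$$
- If $j<J$, there follow $r_0$ layers that each multiply all blocks $h[j,\cdot]$ by $(2m)^{1/r_0}$.

Any remaining layers are identities. With $z_k=\langle v_{0,k},P(h[0,k])\rangle$, the loss is

$$
\mathcal L(h;\xi)=16C_0\Big(\tfrac12\|h[0,\cdot]\|^2-\sum_{k=1}^n\chi_{k-1}\Phi(z_k)\nu_k\Big),
$$

where $\chi_0=1$ and $\chi_k=\Psi\big(\langle v_{J,k},P(2m\,h[J,k])\rangle+\frac18\big)$.

On a true forward pass, the argument of $\Psi$ in $\chi_k$ is a nondecreasing function of $z_k$. It equals $z_k$ on $[1/4,1/2]$, because each relay subtracts $2\omega$ there. Hence $\chi_k=\Psi(z_k)$, and the network computes the scaled sample loss above.

**Assumption 2.** Every layer satisfies $\operatorname{Lip}(F_l-\mathrm{id})\le1/(2m)$. For a window of $k<m$ layers, the corresponding constant is at most

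$$
\big(1+\tfrac1{2m}\big)^k-1\le k/m\le(k/m)^\alpha .
$$

**Assumption 3.** A window Jacobian is block diagonal in $k$. For fixed $k$, at most one path leads from block $j$ to block $j'$. Along it, each factor $2m$ after the first is cancelled by a preceding factor $1/(2m)$. So every block has norm at most $2m$, and the Jacobian has norm at most $2m(J+1)$.

The layers have second derivatives $O(J)$, and $\|h_l\|\le\sqrt{J+1}\,\|x\|$. Apart from its quadratic term, $\mathcal L$ has first and second derivatives polynomial in $n,m,1/q$. Thus $\kappa=(DKB)^C$ suffices.

### B.4 Proof of Theorem 4.3

Draw the $v_{0,k}$ independently and uniformly. We call all vectors $v_{j,k}$ *keys*. A superscript $s$ denotes the sample, and $v^s_{0,k}=v_{0,k}$. Simultaneous completions are processed in a fixed order, before any new call starts.

**An auxiliary game.** Initially only $v_{0,1}$ is unlocked. The player is told each key when it is unlocked, and every outcome described below. Information arrives when a call completes.

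- A call to carrier $c$ of relay $j$ on sample $s$ *tests* $(s,j,k)$ for every $k$ such that $v^s_{j-1,k}$ was unlocked at its start. The test reveals whether $c=c^s_{j,k}$. If so, it unlocks $v^s_{j,k}$.
- A loss call on sample $s$ reveals $b_1^s$. It also reveals $b^s_{k+1}$ for every $k<n$ such that $v^s_{J,k}$ was unlocked at its start. If $b^s_{k+1}=1$, it unlocks $v_{0,k+1}$.

Say that a call is *blind* if every inner product in its formula with a key locked at its start has absolute value below $\omega$. For a blind call, the game's information determines the called function in a neighborhood of the query, as we now check.

For a carrier, terms with a locked input key vanish nearby. Every other term is determined by its test and the resulting unlocked key.

For the loss, the keys $v_{0,k}$ unlocked at the start form an initial segment $k\le r$, and $\Psi(z_i)=0$ nearby for $i>r$. A term $k\ge2$ vanishes nearby if $v^s_{J,k-1}$ was locked. For every other term, $k\le r+1$ and $b^s_k$ is revealed. If $k\le r$, the term is known. If $k=r+1$, then $\nu_k=b^s_k/q$ nearby, so either the term vanishes or its missing key is unlocked. All remaining layers are public.

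Run the algorithm in the game, answering each call by these local formulas as though it were blind. Given the history, locked keys are independent and uniform. Each relevant inner product with a locked key therefore has second moment at most $4R_0^2/d$.

There are at most $MT/\tau_0$ completions by time $T$. Just before each, at most $M$ calls are running, each reading at most $2n$ keys. Every completed call is running just before the first completion after its start, when the same keys are still locked. By Chebyshev's inequality and a union bound, all completed calls are blind with probability $1-o(1)$ as $d\to\infty$. On this event the real run and the game coincide.

Similarly, if $v_{0,n}$ is locked at the end, the output has $z_n<1/2$ with probability $1-o(1)$. It remains to bound the probability that the game unlocks $v_{0,n}$.

**Counting progress.** Suppose $T<T_{mB}(R)$. Call the intervals $[T_{mB}(r),T_{mB}(r+1))$, for $r<R$, *epochs*. A call is *short* if it starts and completes in one epoch. By the definition of the clock, there are at most $RmB$ short calls.

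*Phase $k$* runs from the unlocking of $v_{0,k}$ to that of $v_{0,k+1}$. *Stage $(s,j,k)$* runs from the unlocking of $v^s_{j-1,k}$ to that of $v^s_{j,k}$. A stage is *quick* if it lies in one epoch and ends during phase $k$.

Every test of $(s,j,k)$ completed during a quick stage $(s,j,k)$ is a short call. Also, each call contains at most one test whose index $k$ is that of the current phase. We split quick stages into two kinds.

1. The successful test follows fewer than $m/2$ completed tests of that triple. Given the history, the position is uniform among those not excluded, so such a test succeeds with probability at most $2/m$. The expected number of these stages is at most $2RB$.
2. The successful test follows at least $m/2$ completed tests. These stages use disjoint sets of short calls, so there are at most $2RB$ of them.

Call $(s,k)$ *fast* if all its $J$ stages end during phase $k$ and at least half are quick. The expected number of fast pairs is at most $8RB/J$. When a pair becomes fast, $b^s_{k+1}$ is still unrevealed. The expected number of fast pairs with $b^s_{k+1}=1$ is therefore at most $8qRB/J$.

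Every completed phase is ended by a sample that has finished all $J$ stages and whose bit is $1$. If that pair is not fast, more than $J/2$ of its stages cross an epoch boundary. The stages of these winning samples occupy disjoint time intervals, so at most $2R/J$ phases end this way. Consequently,

$$
\mathbb E[\text{number of completed phases}]\le\frac{(2+8qB)R}{J}=O(R/J).
$$

Take $R=\lfloor cK\Lambda/\log2m\rfloor$ with $c$ small. By (2), the expectation is at most $(n-1)/4$. Unlocking $v_{0,n}$ requires $n-1$ phases, so it has probability at most $1/4$. For large $d$, the average success probability is at most $1/3$. The same bound holds for some fixed choice of the $v_{0,k}$.

**Whole gradients.** Treat a gradient as a loss call with $\chi_k=\Psi(z_k)$, which reveals $b^s_{k+1}$ whenever $v_{0,k}$ was unlocked at its start. The coupling is unchanged. Use $R$ epochs of $\widehat T_B$. At most $R$ phases cross an epoch boundary. Every other completed phase ends with a short call revealing a fresh bit equal to $1$, and the expected number of these is at most $qRB$. The choice $R=\lfloor cK\rfloor$ finishes the proof in the same way. ∎

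### B.5 Proof of Corollary 4.4

At constant speeds, $T_N(r)=r\,t_N$, where $t_N=\min\{t:\sum_i\lfloor t/\tau_i\rfloor\ge N\}$. Write $V_r=\sum_{i\le r}1/\tau_i$.

For every $r$, the first $r$ workers complete at least $N$ calls in time $(N+r)/V_r$. Conversely, for $r=\#\{i:\tau_i\le t_N\}$, both $N$ and $r$ are at most $t_NV_r$. Thus

$$
t_N\le\min_r\frac{N+r}{V_r}\le2t_N .
$$

Now apply Theorems 4.2 and 4.3, noting that $\widehat T_B(r)=(2D+1)\,r\,t_B$. The descent argument of B.2 with exact gradients gives the whole-gradient upper bound. ∎

### B.6 Proof of Proposition A.1

We use the standard moment method for stochastic flows (Kunita, 1990). Let $G_l=\mathrm{id}+D^{-1/2}r_l\varphi_l$. For fixed $a$ and $h$, and $i=1,2,3$, the process

$$
X^{(i)}_b=\partial^i(G_{a:b}-\mathrm{id})(h)
$$

is a martingale in $b$. Its increment at layer $l$ is $D^{-1/2}r_l\,\partial^i(\varphi_l\circ G_{a:l-1})(h)$. This derivative is bounded by a constant times $\|X^{(i)}_{l-1}\|$, plus a polynomial in the norms of the lower derivatives. By induction on $i$, Burkholder's inequality gives, for every $q\ge2$,

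$$
\|X_b^{(i)}\|_{L^q}^2\le\frac CD\sum_{l=a+1}^b\big(1+\|X_{l-1}^{(i)}\|_{L^q}^2\big),
$$

where $C$ depends on $q,d,H$. Grönwall's inequality yields $\|X_b^{(i)}\|_{L^q}^2\le C(b-a)/D$.

These functions of $h$ vanish outside a fixed ball. For $q>d$, Morrey's inequality gives the same bound for $\sup_h\|X_b^{(i)}\|$ when $i=1,2$. Take also $q>8/\eta$. By Markov's inequality and a union bound over windows, with probability tending to one,

$$
\sup_h\|X_b^{(i)}\|\le D^{\eta/4}\Big(\frac{b-a}D\Big)^{1/2}\le D^{-\eta/4}\Big(\frac{b-a}m\Big)^{1/2}\qquad(i=1,2).
$$

On this event, windows of $G$ shorter than $m$ have first derivative at most $2$ and second derivative at most $1$. For $b-a<m$, write

$$
F_{a:b}-G_{a:b}=\sum_{l=a+1}^b\big(G_{l:b}\circ F_l-G_{l:b}\circ G_l\big)\circ F_{a:l-1}.
$$

By the chain rule, each bracket is $(4H/D)$-Lipschitz. Inductively $F_{a:l-1}$ is $2$-Lipschitz, so for large $D$,

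$$
\operatorname{Lip}(F_{a:b}-\mathrm{id})\le D^{-\eta/4}\Big(\frac{b-a}m\Big)^{1/2}+\frac{8H(b-a)}D\le\Big(\frac{b-a}m\Big)^{1/2}.
$$

This holds for all $x,\xi$ at once. Any window is a composition of $O(D^\eta)$ such windows. ∎

### B.7 Proof of Proposition A.2

**Construction.** Let $U_1,U_2,\dots$ be independent Haar orthogonal $d\times d$ matrices. The state has blocks $h[0],h[1],\dots$. For $a<b$, let $E_{ab}(t)$ add $t\,U_b\cdots U_{a+1}h[a]$ to $h[b]$. For $a<b<e$, applying

$$
E_{ab}(t),\quad E_{be}(t'),\quad E_{ab}(-t),\quad E_{be}(-t')
$$

in this order gives $E_{ae}(tt')$. We call this sequence a commutator.

For a small $\gamma=\gamma(\alpha)$, define afresh $n_0=1$ and

$$
\delta_j=\gamma(n_j/m)^\alpha,\qquad s_j=\big\lceil(4^\alpha/\delta_j)^{1/(1-\alpha)}\big\rceil,\qquad n_{j+1}=4s_jn_j .
$$

Then $s_j\delta_j^2\ge\delta_{j+1}$. A level-$j$ *gadget* is a sequence of $n_j$ layers that implements $E_{a,a+2^j}(t)$ for a prescribed $|t|\le\delta_j$. At level $0$ it is one layer. At level $j+1$ it consists of $s_j$ commutators of level-$j$ gadgets, each commutator having amplitude $t/s_j$.

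Let $J$ be the last index with $n_J\le m$, and put $r=2^J$. The network is the gadget for $E_{0r}(\delta_J)$, padded with identities.

With $\mu=\frac{1-2\alpha}{1-\alpha}$, the definition of $s_j$ gives

$$
\ln(1/\delta_{j+1})\ge\mu\ln(1/\delta_j)-O_\alpha(1)\qquad(j\le J).
$$

Since $\delta_{J+1}\ge\gamma$, it follows that $\delta_J=\Omega_\alpha(1)$ and $\mu^J\log m=O_\alpha(1)$. Hence $r=\Omega_\alpha((\log m)^{\beta_*})$.

**Regularity.** Define the deviation of a matrix $W$ as $\ln(1+\|W-I\|)$. It is subadditive under products. A prefix of a level-$(j+1)$ gadget consists of whole commutators, at most three level-$j$ gadgets, and a prefix of another. The same holds for suffixes. Since $\delta_{i+1}\ge4^\alpha\delta_i$, every prefix or suffix at level $j$ has deviation at most $4\sum_{i\le j}\delta_i\le C'\delta_j$, where $C'=4/(1-4^{-\alpha})$.

Consider a window with $k$ non-padding layers, where $n_j\le k<n_{j+1}$. It consists of at most $k/(4n_j)$ whole commutators of level-$j$ gadgets, and at most eight level-$j$ prefixes or suffixes. Its deviation is at most

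$$
\delta_{j+1}\frac k{n_{j+1}}+8C'\delta_j\le(1+8C')\,\gamma\,(k/m)^\alpha .
$$

Taking $(1+8C')\gamma=1/2$ gives Assumption 2 and makes every window $2$-Lipschitz.

**Rounds.** Put a unit vector $y_0$ in block $0$, and let $y_j=U_jy_{j-1}$. Output block $r$ equals $\delta_Jy_r$. A call reveals at most one product with some $U_j$ and one with its transpose. We also give the algorithm all of $U_t$ after round $t$.

For $j>t$, let $V_j(t)$ be the subspace on which the first $t$ rounds have determined $U_j$. Its dimension is at most $2Q$. Given the history, these $U_j$ are independent and Haar subject to their known values.

We claim that the projection of $y_t$ onto $V_{t+1}(t)$ tends to zero in probability as $d\to\infty$. For $t=0$ the subspace is trivial. For the induction step, condition on the history after round $t-1$ and on $U_{t+1}$. This fixes $V_{t+1}(t)$. By the induction hypothesis, $y_t$ differs by $o(1)$ from a uniform unit vector in a subspace of dimension at least $d-2Q$. Its projection onto $V_{t+1}(t)$ is therefore $o(1)$.

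After $r-1$ rounds, the same description applies to $y_r$. Every estimate of the output then has error at least $\delta_J(1-o(1))$ with probability tending to one. Choose $c_\alpha\le\delta_J/2$ and $d$ large. ∎
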